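# On the limits of exact conditional inference in high-dimensional logistic regression models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Conditioning on the sufficient statistics for the nuisance parameters gives confidence intervals for a logistic regression coefficient whose coverage is guaranteed for every sample size, design and parameter value. We determine how many nuisance parameters can be removed in this way. For independent discrete covariates the answer is $2nH/\log n$, where $H$ is the entropy of a response given its covariates, and the constant is sharp. Below the threshold the exact intervals are asymptotically efficient, with no sparsity assumption, for non-null effects and in the presence of confounding. Above it the conditional distribution collapses onto the observed response, and every exact conditional confidence set is unbounded, although the data need not be separated. A more general form of the threshold covers continuous covariates recorded to finite precision.

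*Some key words*: Conditional likelihood; Efficiency; Entropy; Exact logistic regression; Nuisance parameters; Phase transition.

## 1. INTRODUCTION

### 1.1. *Background*

Let $Y_1,\ldots,Y_n\in\{0,1\}$ follow the model

$$
\mathrm{pr}(Y_i=1\mid x_i,z_i)=\mu_i=\frac{e^{\eta_i}}{1+e^{\eta_i}},\qquad \eta_i=\psi x_i+\lambda_0+\lambda^T\bar z_i. \tag{1}
$$

Here $\psi$ is the parameter of interest, $z_i\in\mathbb R^p$ contains the covariates to be adjusted for, and $\bar z_i=z_i-E(z_i)$. Cox (1958) eliminated $(\lambda_0,\lambda)$ by conditioning on its sufficient statistic $T$. The resulting intervals have at least their nominal coverage whatever the dimension, the design and the nuisance parameter. That guarantee says nothing about their length.

Lewis & Battey (2024) showed that separation of the data forces the interval for some coefficient to be a half-line or the whole line, and that other exact confidence sets do no better. They also noted that continuous covariates can make the conditional distribution degenerate, and turned to estimation under further restrictions. Their analysis leaves open what the exact method achieves in high dimensions when the data are not separated.

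We answer this question for independent covariates. Suppose that the $j$th covariate is recorded on a grid of spacing $\delta_j$, and put

$$
L=\sum_{j=1}^p\log(n^{1/2}/\delta_j),\qquad H=E\{h(\mu_1)\}, \tag{2}
$$

where $h(t)=-t\log t-(1-t)\log(1-t)$. Roughly, $L$ is the amount of information needed to write down $T$, and $nH$ is the amount in the responses. If $L/n$ stays below $H$, conditioning costs asymptotically nothing and the exact interval attains the classical information bound. If $L/n$ stays above $H$, the interval is unbounded. For binary covariates or genotype counts, the change occurs at $p=2nH/\log n$.

### 1.2. *Our approach*

Failure above the threshold follows from a counting argument. Efficiency below it is harder. The usual proof of a conditional limit theorem approximates the distribution of $T$ with relative error tending to zero, and here $T$ has dimension of order $n/\log n$. Entropy calculations with error $o(n)$ are easier, but they are too coarse: a bounded amount of information about the efficient score is enough to destroy efficiency.

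We avoid approximating the distribution of $T$. The proof has three steps.

1. Below the threshold, $T$ does not help to predict the individual responses.
2. Blurring each coordinate of $T$ by Gaussian noise of standard deviation $\tau n^{1/2}$ then loses only $O(\tau^2)$ information about the efficient score. This is proved one coordinate at a time, using an entropy bound whose error, of order $n^{-1}$, can be summed over all $p$ coordinates.
3. The blurred statistic is asymptotically independent of the efficient score.

The noise appears only in the proof. The procedure analysed is that of Cox (1958), unmodified.

### 1.3. *Related work*

Exact logistic regression is described by Cox (1970) and Mehta & Patel (1995). Its asymptotic theory is classical for fixed dimension (Holst, 1981) and for stratified designs, in which the conditional likelihood factorises (Andersen, 1970; Sartori, 2003). Tang & Reid (2020) studied the modified likelihood root, an approximation to the conditional analysis, with $p$ growing as a fractional power of $n$. Barber & Janson (2022) avoided degeneracy by conditioning approximately, at the price of approximate validity. We know of no earlier efficiency result for the exact analysis of unstratified designs with $p$ nearly proportional to $n$.

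Among unconditional methods, plug-in estimators can fail once $p$ is of order $n^{1/2}$, and the jackknife extends their range to about $n^{2/3}$ (Portnoy, 1988; Lin et al., 2024). Sur & Candès (2019) and Chen et al. (2024) allow $p$ proportional to $n$, with guarantees that are asymptotic and rely on the covariate distribution. Chardon et al. (2026) give finite-sample confidence sets for arbitrary designs, but for the whole parameter vector.

The constant in the threshold is familiar from coin weighing and pooled data (Erdős & Rényi, 1963; Scarlett & Cevher, 2017), and our counting argument adapts theirs. The first step above is a version of the all-or-nothing phenomenon for noiseless channels (Niles-Weed & Zadik, 2023). Those results concern recovery of the whole response vector and do not describe fluctuations of order $n^{1/2}$.

The second step draws on two earlier ideas. One is the conditional central limit theorem in entropy for Gaussian projections, applied one measurement at a time (Reeves, 2017; Reeves & Pfister, 2019). The other is that revealing a random set of coordinates reduces correlations (Montanari, 2008; Raghavendra & Tan, 2012). The third step uses the characteristic-function form of Stein's method (Tikhomirov, 1980).

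## 2. NOTATION AND LIKELIHOOD FRAMEWORK

Write $x=(x_1,\ldots,x_n)^T$, and let $Z$ and $\bar Z$ have rows $z_i^T$ and $\bar z_i^T$. The sufficient statistics are $S=x^TY$ and $T=(T_0,\ldots,T_p)$, where $T_0=\sum_iY_i$ and $T_j=\sum_iz_{ij}Y_i$. Let $\mathcal F$ be the set of $y\in\{0,1\}^n$ giving the observed value of $T$. When $\psi=b$, the conditional distribution of the response vector is

$$
P_b(y)=\frac{\exp(bx^Ty)}{\sum_{y'\in\mathcal F}\exp(bx^Ty')}\qquad(y\in\mathcal F).
$$

For fixed $\vartheta\in(0,1)$, the exact interval of Cox (1970) is

$$
(\psi^-,\psi^+)=\{b: P_b(x^Ty\ge S)>\vartheta/2,\ P_b(x^Ty\le S)>\vartheta/2\}.
$$

It is an *exact conditional confidence set*, meaning a non-randomised set whose coverage, given the covariates and $T$, is always at least $1-\vartheta$. The conditional maximum likelihood estimator $\hat\psi_c$ maximises $P_b(Y)$.

The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Entropy, or differential entropy for a continuous variable, is written $\mathrm{Ent}$, and mutual information is written $\mathrm{MI}$. Their conditional versions are averaged over the conditioning variables. Logarithms are natural, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The dimension, the parameters and the covariate distribution may all depend on $n$.

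## 3. PRELIMINARY RESULTS

For $\exp(-n^{1/3})\le\delta\le1$, call a distribution *$(\delta,B)$-regular* if it is supported on $\delta\mathbb Z\cap[-B,B]$ and its characteristic function satisfies

$$
|\varphi(\theta)|\le1-B^{-1}\min(\theta^2,1)\qquad(|\theta|\le\pi/\delta).
$$

Its variance is then at least $2/B$. Mixtures of $(\delta,B)$-regular distributions are $(\delta,B)$-regular. A distribution with density at least $c$ relative to such a distribution is $(\delta,B/c)$-regular.

The first result says that a random weighted sum of binary variables has nearly Gaussian entropy, even when the weights are known and the variables are dependent.

**PROPOSITION 1.** *Let $\zeta\in\mathbb R^n$ have independent $(\delta,B)$-regular entries with means $g_i$ and variances $\sigma_i^2$. Let $Y\in\{0,1\}^n$ be any random vector independent of $\zeta$, with mean $m$ and covariance matrix $\Sigma$. Suppose that*

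$$
|g^T(Y-m)|\le1,\qquad v=\sum_i\sigma_i^2\Sigma_{ii}\ge n/B.
$$

*For an independent copy $Y'$, put $\xi=Y-m$, $\xi'=Y'-m$ and*

$$
a=\frac1v\sum_i\sigma_i^2\xi_i^2-1,\qquad a'=\frac1v\sum_i\sigma_i^2\xi_i'^2-1,\qquad \rho=\frac1v\sum_i\sigma_i^2\xi_i\xi_i'.
$$

*Let $\epsilon_0=\mathrm{pr}\{\max(|a|,|a'|,|\rho|)>1/20\}$. Then, with $C$ depending only on $B$,*

$$
\mathrm{Ent}(\zeta^TY\mid\zeta)\ge\frac12\log\frac{2\pi ev}{\delta^2}-C\left(\frac1n+\frac{\|\Sigma\|_F^2}{n^2}+\frac{n^C\epsilon_0}{\delta}\right).
$$

The second result bounds the probability that two response vectors share a sufficient statistic.

**PROPOSITION 2.** *Suppose that the rows of $Z$ are independent and that each $z_{ij}$ is $(\delta_j,B)$-regular given the rest of its row. If $y,y'\in\{0,1\}^n$ differ in $d\ge1$ places, then*

$$
\mathrm{pr}(Z^Ty=Z^Ty')\le\prod_{j=1}^p\min\{1-c,\ C\delta_jd^{-1/2}+e^{-cd}\}.
$$

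## 4. MAIN RESULTS

### 4.1. *Assumptions*

The triples $(x_i,z_i,Y_i)$ are independent and identically distributed, and satisfy (1). The following conditions hold for some fixed $B$.

*Condition* 1. The entries of $z_i$ are independent, and the $j$th is $(\delta_j,B)$-regular.

*Condition* 2. The parameters satisfy $|\psi|+|\lambda_0|+\|\lambda\|\le B$.

*Condition* 3. The covariate of interest is $x_i=f(z_i,\omega_i)$, with $|f|\le B$ and $\omega_i$ independent of $z_i$. There are constants $k_j$ with $\sum_jk_j^2\le B$ such that $E|f(z,\omega_i)-f(z',\omega_i)|\le k_j$ whenever $z$ and $z'$ differ only in coordinate $j$.

Let $W_i=\mu_i(1-\mu_i)$. Define

$$
u_i=x_i-\gamma_0-\gamma^T\bar z_i,\qquad I=E(W_iu_i^2),\qquad V=n^{-1/2}\sum_{i=1}^nu_i(Y_i-\mu_i),
$$

where $(\gamma_0,\gamma)$ minimises $E(W_iu_i^2)$. Thus $V$ is the normalised efficient score for $\psi$, and $I$ is the efficient information per observation.

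*Condition* 4. The information satisfies $I\ge1/B$.

Condition 1 holds with $\delta_j=1$ for bounded integer covariates that give probability bounded away from zero to two consecutive values. It also holds for a bounded continuous covariate with density bounded below on $[-1,1]$, after rounding to a multiple of $\delta_j$. The model then refers to the recorded values. Since $\mathcal F$ is unchanged by invertible affine transformations of $z_i$, the results extend to such transformations, which can have any nonsingular covariance matrix.

Condition 2 bounds the signal strength and allows every coefficient to be nonzero. Condition 3 covers a randomised treatment. It also covers a binary exposure that follows a logistic or probit model in $z_i$, with a dense coefficient vector of bounded norm.

These conditions are used only to study the length of the intervals. Coverage holds without them.

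### 4.2. *Efficiency below the threshold*

**THEOREM 1.** *Suppose that Conditions 1–4 hold and $\limsup(L/n-H)<0$. Then*

$$
\sup_{t\in\mathbb R}\left|\mathrm{pr}(I^{-1/2}V\le t\mid x,Z,T)-\Phi(t)\right|=o_P(1). \tag{3}
$$

*Moreover,*

$$
\hat\psi_c=\psi+\frac{V}{n^{1/2}I}+o_P(n^{-1/2}),\qquad
\psi^\pm=\hat\psi_c\pm\frac{\Phi^{-1}(1-\vartheta/2)}{(nI)^{1/2}}+o_P(n^{-1/2}). \tag{4}
$$

*In particular, $(nI)^{1/2}(\hat\psi_c-\psi)$ converges in distribution to $N(0,1)$.*

The variance $(nI)^{-1}$ is the information bound even in the one-parameter submodel with linear predictor $\eta_i+tu_i$. The exact interval therefore combines finite-sample coverage with first-order optimal length.

### 4.3. *Degeneracy above the threshold*

Let $(\psi',\lambda_0',\lambda')$ be any sequence of parameter values of bounded norm. Write $\mathrm{pr}'$ for the corresponding model and

$$
H'=-E\{\log\mathrm{pr}'(Y_1\mid x_1,z_1)\},
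$$

the expectation being under the true model. At the true parameter, $H'=H$.

**THEOREM 2.** *Suppose that Conditions 1–3 hold and $\liminf(L/n-H')>0$. Then $P_{\psi'}(Y)\to1$ in probability. In particular, if $\liminf(L/n-H)>0$, the true conditional distribution concentrates on the observed response vector.*

Theorems 1 and 2 meet at $L=nH$. If every covariate is recorded to precision $n^{-b}$, with $b\ge0$, the critical dimension is

$$
p=\frac{nH}{(b+1/2)\log n}.
$$

Recording continuous covariates to polynomial precision thus changes the constant in the threshold, but not its order.

## 5. RELEVANCE TO SEPARATED DATA

Both forms of unbounded interval found by Lewis & Battey (2024) appear above the threshold. Let $H_z=E[h\{E(\mu_1\mid z_1)\}]$ be the entropy of a response given $z_1$ alone. It exceeds $H$ when $\psi\ne0$ and $x_1$ is not a function of $z_1$.

**COROLLARY 1.** *Suppose that Conditions 1–3 hold and $\liminf(L/n-H)>0$.*

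*(a) With probability tending to one, every exact conditional confidence set contains $[\psi,\infty)$ if $\psi\ge0$, and contains $(-\infty,\psi]$ if $\psi\le0$.*

*(b) If $\psi>0$ and $\limsup(L/n-H_z)<0$, then $\psi^-\ge0$ and $\psi^+=\infty$ with probability tending to one.*

*(c) If $\psi\to0$, or if $\liminf L/n>\log2$, then with probability tending to one every exact conditional confidence set equals $\mathbb R$. Any test of $\psi=0$ that is similar at level $\vartheta$ given the covariates, randomised or not, has power tending to $\vartheta$.*

Separation is not the cause, as the next result shows.

**PROPOSITION 3.** *Under Conditions 1–4, if $p=o(n)$, the probability of complete or quasi-complete separation tends to zero.*

For discrete covariates, exact conditional inference therefore fails at a dimension smaller, by a factor of order $\log n$, than is needed for separation.

## 6. DISCUSSION

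### 6.1. *Dependent covariates*

Theorem 2 uses little beyond regularity of each covariate given the others. Theorem 1 uses independence more seriously, to ensure that the conditional mean of one covariate is nearly unaffected by the rest. We have not determined whether the same threshold holds under general nonlinear dependence.

### 6.2. *Questions left open*

In the range of Corollary 1(b), Theorem 2 bounds the finite endpoint from above but does not locate it. We expect it to solve $\min_{\lambda_0',\lambda'}H'=L/n$, but have not proved this.

The results are also silent on computation. They identify the range in which the exact analysis is worth carrying out, and give no polynomial-time algorithm for doing so.

---

# Supplementary material

## 1. PROOFS OF MAIN RESULTS

***Proof of Proposition* 1.** We may take $n$ large. Put $D=v^{-1/2}\zeta^T\xi$ and $D'=v^{-1/2}\zeta^T\xi'$. Given $(Y,Y')$, both are sub-Gaussian with bounded norm, and $E(D^2)\ge1$.

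For a standard normal $N$ and $R=C_0(\log n)^{1/2}$, define

$$
w(t)=E(e^{tN};|N|\le R)=e^{t^2/2}\,\mathrm{pr}(|N+t|\le R).
$$

We have $w\ge1/2$ everywhere, and $w(t)\ge(1-2e^{-R^2/8})e^{t^2/2}$ for $|t|\le R/2$. Hence $E\log w(D)\ge1/2-C/n$ for a large enough $C_0$. Applying Jensen's inequality to $\log\{w(D)\,\mathrm{pr}(D'=D\mid\zeta,Y)\}$ gives

$$
-\mathrm{Ent}(\zeta^TY\mid\zeta)\le\log E\{w(D);D=D'\}-1/2+C/n.
$$

On the event $D=D'$ we may replace $w(D)$ by $w\{(D+D')/2\}$. Fourier inversion on $\delta\mathbb Z$ then gives $E\{w(D);D=D'\}=\delta(2\pi v)^{-1/2}E(J)$, where

$$
J=\frac1{2\pi}\int_{|s|\le R}\int_{|\theta|\le\pi v^{1/2}/\delta}e^{-s^2/2}\prod_iE_\zeta(e^{t_i\zeta_i})\,d\theta\,ds,
\qquad t_i=\frac{s(\xi_i+\xi_i')/2+\mathrm i\theta(\xi_i-\xi_i')}{v^{1/2}}.
$$

It suffices to bound $E(J)-1$ from above. For every pair $(Y,Y')$,

$$
0\le J\le\delta^{-1}(2\pi v)^{1/2}E_\zeta w\{(D+D')/2\}\le n^C/\delta.
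$$

Now consider a pair with $\max(|a|,|a'|,|\rho|)\le1/20$. Since

$$
\sum_i\sigma_i^2(\xi_i-\xi_i')^2=v(2+a+a'-2\rho),
$$

the vectors differ in at least $cn$ places. Tilting $\zeta_i$ by the real part of $t_i$ preserves regularity. The product in $J$ therefore has modulus at most $n^C\exp\{-c\min(\theta^2,n)\}$. As $\delta\ge\exp(-n^{1/3})$, the region $|\theta|>\log n$ contributes $O(n^{-1})$.

On the remaining region put $r=1+|s|+|\theta|$. The logarithm of the product is

$$
\sum_ig_it_i+\frac12\sum_i\sigma_i^2t_i^2+\frac16\sum_iE(\zeta_i-g_i)^3t_i^3+O(r^4/n).
$$

The first and third terms are odd in $(s,\theta)$. They are $O(n^{-1/2}r^3)$, the first because $|g^T\xi|,|g^T\xi'|\le1$. The integrand is thus $e^{-Q/2}\{1+\text{an odd function}+O(r^6/n)\}$, where

$$
Q=\tfrac14(2-a-a'-2\rho)s^2-\mathrm i(a-a')s\theta+(2+a+a'-2\rho)\theta^2.
$$

The real part of $Q$ is at least $0.45(s^2+\theta^2)$, and the odd function integrates to zero. Evaluating the Gaussian integral gives

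$$
J=\{(1-\rho)^2-aa'\}^{-1/2}+O(n^{-1})
=1+\rho+\tfrac12aa'+O(\rho^2+a^2a'^2+n^{-1}).
$$

Over all pairs, $a$, $a'$ and $\rho$ are bounded, $E(\rho)=E(aa')=0$, and $E(\rho^2)\le C\|\Sigma\|_F^2/n^2$. Because $Y$ is binary,

$$
a=v^{-1}\sum_i\sigma_i^2(1-2m_i)\xi_i. \tag{S1}
$$

Thus $E(a^2)\le C\|\Sigma\|/n$, and $E(a^2a'^2)\le C\|\Sigma\|_F^2/n^2$ by independence. It follows that

$$
E(J)\le1+C(n^{-1}+n^{-2}\|\Sigma\|_F^2+n^C\epsilon_0/\delta).\qquad\square
$$

***Proof of Proposition* 2.** Given the first $j-1$ columns, the entries of column $j$ are independent and regular. By Fourier inversion, the conditional probability of the $j$th equality is at most

$$
\frac{\delta_j}{2\pi}\int_{-\pi/\delta_j}^{\pi/\delta_j}\exp\{-dB^{-1}\min(\theta^2,1)\}\,d\theta.
$$

Splitting the integral at $|\theta|=1$ gives both bounds. $\square$

***Proof of Theorem* 1.** Since $L\ge(p/2)\log n$ and $H\le\log2$, we have $p\le2n/\log n$ for large $n$.

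We first introduce side information that makes $Y$ independent of the design. Fix a large integer $K$ and a small $\varepsilon>0$.

- For each $i$, generate $K-1$ further responses from (1), and let $M_i$ be the average of these and $Y_i$.
- Let $\tilde u_i=u_i+\varepsilon e_i$, where the $e_i$ are independent standard Laplace variables.
- Independently, draw $r$ uniformly from $\{0,\ldots,\lceil\varepsilon n\rceil-1\}$, and draw $i_1,i_2,\ldots$ uniformly with replacement from $\{1,\ldots,n\}$. Put $A=\{i_1,\ldots,i_r\}$.

Let $\mathcal G$ be generated by $M$, $\tilde u$, $r$, $i_1,\ldots,i_r$ and $(Y_i)_{i\in A}$, and let $\mathcal W=\sigma(\mathcal G,x,Z)$. The $K$ responses of each unit are exchangeable. Given $\mathcal G$, the vector $Y$ is therefore independent of $(x,Z)$, and has independent entries with means

$$
q_i=M_i\quad(i\notin A),\qquad q_i=Y_i\quad(i\in A).
$$

Define

$$
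\tilde V=n^{-1/2}\sum_i\tilde u_i(Y_i-M_i),\qquad V^*=n^{-1/2}\sum_iu_i(Y_i-q_i),\qquad I^*=n^{-1}\sum_iu_i^2q_i(1-q_i).
$$

Given the covariates, $M_i$ has mean $\mu_i$ and variance $W_i/K$. Also $|A|\le\varepsilon n$, and $u_i$ has bounded moments by Lemma S1. Hence, with $C_1$ independent of $K$ and $\varepsilon$,

$$
E(V-\tilde V)^2+E(V-V^*)^2+E|I-I^*|\le C_1(K^{-1}+\varepsilon)+o(1). \tag{S2}
$$

Fix $\tau\in(0,1)$. Let $U_0=T_0$ and $U_j=T_j+\tau n^{1/2}N_j$ for $1\le j\le p$, where the $N_j$ are independent standard normal variables. For fixed $t$, apply Lemma S4 to a binary variable $G$ with success probability $(1+\cos t\tilde V)/2$, and again with the sine in place of the cosine.

Given $(\mathcal G,Z)$, the vector $x$ is independent of $(Y,G,U)$, so it may be added to the conditioning. Pinsker's inequality gives

$$
\limsup E\left|E(e^{\mathrm it\tilde V}\mid\mathcal W,T)-E(e^{\mathrm it\tilde V}\mid\mathcal W,U)\right|\le C_{K,\varepsilon}\,\tau.
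$$

Use (S2) to replace $\tilde V$ by $V$ in the first term and by $V^*$ in the second. Then apply Lemma S5 and take conditional expectations given $(x,Z,T)$. The result is

$$
\limsup E\left|E(e^{\mathrm itV}\mid x,Z,T)-e^{-t^2I/2}\right|\le C_{K,\varepsilon}\,\tau+C_t(K^{-1}+\varepsilon)^{1/2}.
$$

Let $\tau\to0$, and then let $K\to\infty$ and $\varepsilon\to0$. Since $I$ is bounded above and away from zero, the continuity theorem gives (3).

On $\mathcal F$, the function $V(y)=n^{-1/2}u^T(y-\mu)$ differs from $n^{-1/2}x^Ty$ by a constant. Thus $P_{\psi+t/\sqrt n}$ is the tilt of $P_\psi$ by $e^{tV(y)}$. Hoeffding's lemma gives $E(e^{tV}\mid x,Z)\le\exp\{t^2\|u\|^2/(8n)\}$, so $E(e^{tV}\mid x,Z,T)=O_P(1)$ for every $t$.

These moment bounds allow (3) to be tilted. For each fixed $t$, the distribution of $V(y)$ under $P_{\psi+t/\sqrt n}$ is within $o_P(1)$ of $N(tI,I)$ in Kolmogorov distance, and its mean is $tI+o_P(1)$. In particular,

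$$
P_{\psi+t/\sqrt n}(x^Ty\le S)=\Phi\{I^{-1/2}(V-tI)\}+o_P(1),
$$

with the complementary formula for the upper tail.

The estimator $\hat\psi_c$ equates the tilted mean to the observed $V$, and $\psi^\pm$ equate a tail probability to $\vartheta/2$. The mean and the tail probabilities are monotone in $t$, and $V=O_P(1)$, so (4) follows. $\square$

***Proof of Theorem* 2.** Here $L\ge cn$, so $p\ge cn^{2/3}$. Also $p=o(L)$. Generate $Y''$ from $\mathrm{pr}'$, independently of $Y$ given the covariates.

The coefficients and $x_i$ are bounded. Changing one entry of $z_i$ therefore changes $\mathrm{pr}(Y_i,Y_i''\mid z_i)$ by at most a constant factor. Proposition 2 thus applies conditionally on $(Y,Y'')$, and likewise conditionally on $Y$.

Fix a small $d_0>0$. By Proposition 2, the expected number of members of $\mathcal F$ at Hamming distance between $1$ and $n^{1/2}$ from $Y$ is at most

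$$
(n+1)^{\sqrt n}(1-c)^p=o(1).
$$

The expected number at distance between $n^{1/2}$ and $d_0n$ is at most

$$
e^{nh(d_0)}\prod_j(C\delta_jn^{-1/4})\le\exp\{nh(d_0)-L/2+o(L)\}=o(1).
$$

With probability tending to one, all other members of $\mathcal F$ are therefore at distance greater than $d_0n$.

Let $\Pi$ be the total probability that $\mathrm{pr}'(\cdot\mid x,Z)$ gives to these distant members. Conditioning on $(Y,Y'')$ in Proposition 2 shows that $E(\Pi)\le e^{-L+o(L)}$. By Chebyshev's inequality, $\mathrm{pr}'(Y\mid x,Z)=\exp\{-nH'+O_P(n^{1/2})\}$. Hence, with probability tending to one,

$$
\frac1{P_{\psi'}(Y)}-1=\frac{\Pi}{\mathrm{pr}'(Y\mid x,Z)},
$$

and the right-hand side is $o_P(1)$. $\square$

***Proof of Corollary* 1.** As in Lewis & Battey (2024), an exact conditional confidence set must contain every $b$ with $P_b(Y)>\vartheta$. By Theorem 2, we may suppose that $P_\psi(Y)>\max(\vartheta,1/2)$.

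If $\psi>0$, then $Y$ is the unique maximiser of $x^Ty$ on $\mathcal F$, so $P_b(Y)$ is nondecreasing in $b$. The case $\psi<0$ is symmetric. If $\psi=0$, then $\mathcal F=\{Y\}$. This proves (a).

For (b), it remains to show that $P_0(Y)=1/|\mathcal F|$ tends to zero in probability. With probability tending to one, $\mathrm{pr}(Y\mid Z)\le\exp(-nH_z+n^{2/3})$. Lemma S1 then gives, for every fixed $k$,

$$
\mathrm{pr}(|\mathcal F|\le k)\le k\exp\{L-nH_z+o(n)\}+o(1)=o(1).
$$

For (c), apply Theorem 2 with parameter $(0,\lambda_0,\lambda)$, for which $H'=H+O(|\psi|)$, or with the zero parameter, for which $H'=\log2$. Then $\mathcal F=\{Y\}$ with probability tending to one. Since $T$ is complete under the null hypothesis, a similar test rejects with probability exactly $\vartheta$ whenever $\mathcal F$ is a singleton. $\square$

***Proof of Proposition* 3.** Any nonzero affine function of $(x_1,z_1)$ is a positive multiple of $g=b_xu_1+b_0+b^T\bar z_1$, for some coefficient vector of unit norm. Orthogonality, Condition 4 and Lemma S1 give $E(W_1g^2)\ge c$ and $E(g^4)\le C$. Therefore

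$$
\mathrm{pr}\{(2Y_1-1)g<0\}\ge E(W_1;g\ne0)\ge\frac{\{E(W_1g^2)\}^2}{E(W_1g^4)}\ge c.
$$

These events form a class of Vapnik–Chervonenkis dimension at most $p+2$. Their empirical frequencies are uniformly within $O_P\{(p/n)^{1/2}\}$ of their probabilities (Vershynin, 2018, Theorem 8.3.23). With probability tending to one, every such $g$ strictly misclassifies some observation. $\square$

## 2. PROOFS OF ADDITIONAL RESULTS

**LEMMA S1.** *Suppose that Conditions 1–3 hold.*

*(a) For all $(b_0,b)$, $E\{W_1(b_0+b^T\bar z_1)^2\}\ge c(b_0^2+\|b\|^2)$. Consequently $|\gamma_0|+\|\gamma\|\le C$, and $u_1$ is sub-Gaussian with bounded norm.*

*(b) If $L=O(n)$, then with probability at least $1-2e^{-n}$ we have $\|\bar Z\|\le Cn^{1/2}$, and $T$ has at most $e^{L+o(n)}$ possible values given $Z$.*

*Proof.* Let $g=b_0+b^T\bar z_1$ have a coefficient vector of unit norm. Both $g$ and $\eta_1$ are sub-Gaussian with bounded norm, so $E(g^4)$ and $E(W_1^{-2})$ are bounded. By Hölder's inequality,

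$$
c\le E(g^2)\le\{E(W_1g^2)\}^{1/2}\{E(g^4)E(W_1^{-2})\}^{1/4}.
$$

This gives the first claim in (a). The rest follows from $E\{W_1(\gamma_0+\gamma^T\bar z_1)^2\}\le E(W_1x_1^2)$.

In (b) we have $p=o(n)$. The norm bound is the standard one for a matrix with independent, centred, bounded entries (Vershynin, 2018, Theorem 4.4.5). Given $T_0$, the vector $(T_1,\ldots,T_p)$ then lies in a ball of radius $Cn$ and on a lattice with spacings $\delta_j\le1$. Comparing volumes bounds the number of possible values of $T$ by

$$
(n+1)(Cnp^{-1/2})^p\prod_j\delta_j^{-1}=(n+1)e^L(C^2n/p)^{p/2}=e^{L+o(n)}.\qquad\square
$$

The remaining lemmas use the assumptions of Theorem 1 and the notation of its proof. Constants may depend on $K$ and $\varepsilon$, but not on $\tau$ or $j$. An event is called *negligible* if its probability is at most $e^{-cn}$ for all large $n$. Put $\kappa_j=k_j+|\lambda_j|+|\gamma_j|$, so that $\sum_j\kappa_j^2\le C$.

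**LEMMA S2.** *Given $\mathcal G$, the rows of $Z$ are independent. Given also the rest of its row, $z_{ij}$ is $(\delta_j,C)$-regular, and its mean is within $C\kappa_j$ of $E(z_{ij})$.*

*Proof.* The conditional density of $z_i$, relative to its marginal distribution, is proportional to

$$
\ell(z)=E_\omega\,\ell\{f(z,\omega),z\},
$$

where $\ell(x,z)$ is the likelihood of $(M_i,\tilde u_i)$. The function $\log\ell(x,z)$ is $K$-Lipschitz in $\eta$ and $\varepsilon^{-1}$-Lipschitz in $u$.

Let $z$ and $z'$ differ only in coordinate $j$. Since $x$ is bounded, all the values $\ell(x,z)$ and $\ell(x',z')$ are within a constant factor of one another. Hence

$$
|\ell(x,z)-\ell(x',z')|\le C\ell(z')(|x-x'|+|\lambda_j|+|\gamma_j|).
$$

By Condition 3, $\ell(z)/\ell(z')$ lies in $[c,C]$ and is within $C\kappa_j$ of one. The same is then true of the conditional density of $z_{ij}$ relative to its marginal distribution, which gives both claims. $\square$

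**LEMMA S3.** *Let $K$ be sufficiently large and $\varepsilon$ sufficiently small. For each $t>0$, the event $|s^T(Y-q)|>tn$ is negligible, uniformly over vectors $s\in[-1,1]^n$ that depend only on $(\mathcal G,Z,T)$ and on independent randomisation.*

*Proof.* Write $Q(y)=\mathrm{pr}(Y=y\mid\mathcal G)$. Since $h$ is uniformly continuous, $E\{h(M_1)\}\to H$ as $K\to\infty$, uniformly in $n$. We can therefore arrange that $(1-\varepsilon)E\{h(M_1)\}\ge L/n+2\Delta$ for some $\Delta>0$. By Hoeffding's inequality, the event $Q(Y)>e^{-L-\Delta n}$ is negligible.

Let $F$ be the mass function of $T$ given $(\mathcal G,Z)$. For any fixed $\nu>0$, Lemma S1(b) shows that the event $F(T)<e^{-L-\nu n}$ is negligible.

Let $Y'$ be a conditionally independent copy of $Y$ given $(\mathcal G,Z,T)$. For any $\mathcal G$-measurable set $\mathcal E$ of pairs,

$$
\mathrm{pr}\{(Y,Y')\in\mathcal E,\ F(T)\ge e^{-L-\nu n}\}
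\le e^{L+\nu n}E\sum_{(y,y')\in\mathcal E}Q(y)Q(y')\,\mathrm{pr}(Z^Ty=Z^Ty'\mid\mathcal G).
$$

Take $\mathcal E$ to consist of the pairs with $Q(y')\le e^{-L-\Delta n}$ and $(y-q)^T(y'-q)>t^2n/2$. Choose $d_0\in(0,1/2)$ with $h(d_0)\le\Delta/2$.

Pairs at distance at most $d_0n$ contribute at most $e^{(\nu-\Delta/2)n}$. For the other pairs, Proposition 2 and Lemma S2 bound the last probability by $e^{-L+o(n)}$. By Hoeffding's inequality, they contribute at most $\exp\{\nu n-t^4n/8+o(n)\}$. Taking $\nu$ small shows that

$$
\mathcal E'=\{(Y-q)^T(Y'-q)>t^2n/2\}
$$

is negligible.

Now condition on $(\mathcal G,Z,T)$ and the randomisation, and let $w$ be the probability that $s^T(Y-q)>tn$. The Cauchy–Schwarz inequality gives the first bound in

$$
w^2t^2n\le\left\|E\{Y-q;\ s^T(Y-q)>tn\}\right\|^2\le w^2t^2n/2+n\,\mathrm{pr}(\mathcal E').
$$

The second follows on writing the squared norm as an expectation over $(Y,Y')$. Removing the conditioning gives $E(w^2)\le2t^{-2}\mathrm{pr}(\mathcal E')$. The same argument applies to $-s$. $\square$

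**LEMMA S4.** *Let $K$ and $\varepsilon$ be as in Lemma S3. Let $G\in\{0,1\}$ depend only on $(M,\tilde u,Y)$ and on independent randomisation. Then*

$$
\limsup\mathrm{MI}(G;T\mid U,\mathcal G,Z)\le C\tau^2.
$$

*Proof.* Fix $j$. Write $\zeta$ for the $j$th column of $Z$ and $Z_{-j}$ for the others, and put

$$
\mathcal H=\sigma(\mathcal G,Z_{-j},T_0,\ldots,T_{j-1},U_{j+1},\ldots,U_p).
$$

By the chain rule, the mutual information in the lemma is $\sum_{j=1}^p\Pi_j$, where $\Pi_j=\mathrm{MI}(G;T_j\mid U_j,\zeta,\mathcal H)$.

Given $\mathcal H$, the column $\zeta$ is independent of $(Y,G)$, and its entries are independent with the distributions in Lemma S2. Denote their means by $g_i$ and their variances by $\sigma_i^2$. The variable $O=(G,\lfloor g^TY\rfloor)$ takes at most $Cn$ values. With $\mathcal K=\sigma(\mathcal H,O)$,

$$
\Pi_j\le\mathrm{Ent}(T_j\mid U_j,\zeta,\mathcal H)-\mathrm{Ent}(T_j\mid U_j,\zeta,\mathcal K). \tag{S3}
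$$

Let $m$ and $\Sigma$ be the mean and covariance matrix of $Y$ given $\mathcal K$, and let $m^0=E(Y\mid\mathcal H)$. Put

$$
v=\sum_i\sigma_i^2m_i(1-m_i),\qquad v_0=\sum_i\sigma_i^2m_i^0(1-m_i^0),\qquad v_1=\mathrm{var}(g^TY\mid\mathcal H).
$$

*Step* 1: *moment bounds.* We claim that

$$
E\|m-m^0\|^2\le C\log n,\qquad E\|\Sigma\|_F^2\le Cn,\qquad E(v_1)\le Cn\kappa_j^2. \tag{S4}
$$

Neither $O$ nor the remaining generators of $\mathcal H$ depend on which responses are revealed through $A$. Apply the chain rule to the information about $O$ in $Y_{i_1},Y_{i_2},\ldots$, and average over $r$. This gives

$$
\sum_i\mathrm{MI}(O;Y_i\mid\mathcal H)\le\varepsilon^{-1}\mathrm{Ent}(O)\le C\log n.
$$

The same argument, conditional on $O$ and with $Y_k$ as the target, gives

$$
\sum_i\mathrm{MI}(Y_k;Y_i\mid\mathcal K)\le\varepsilon^{-1}\log2.
$$

By Pinsker's inequality, the respective summands are at least $2E(m_i-m_i^0)^2$ and $8E(\Sigma_{ik}^2)$. This proves the first two bounds.

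For the third, $T_0$ is $\mathcal H$-measurable, so $g$ may be replaced in $v_1$ by the vector $\bar g$ with entries $g_i-E(z_{ij})$. Lemma S2 then gives $E(v_1)\le E\{\bar g^T(Y-q)\}^2\le Cn\kappa_j^2$.

*Step* 2: *the hypotheses of Proposition* 1. A union bound over the values of $O$ extends Lemma S3 to vectors $s$ that depend on $\mathcal K$ and on independent randomisation. Take $s=\mathrm{sign}(m-q)$. By Markov's inequality, outside a negligible event,

$$
\sum_i|m_i-q_i|=E\{s^T(Y-q)\mid\mathcal K\}\le2tn.
$$

The same holds for $m^0$. Also $\sum_iq_i(1-q_i)\ge cn$ outside a negligible event, by Hoeffding's inequality. For small $t$ it follows that $v,v_0\ge c_1n$ outside a negligible event, for some $c_1>0$.

For any $s$ as above, we now have $|s^T(Y-m)|\le3tn$ outside a negligible event. Such an $s$ may depend on a conditionally independent copy $Y'$ of $Y$ given $\mathcal K$. By (S1), the quantities $va$ and $v\rho$ of Proposition 1 are of the form $B^2s^T(Y-m)$. Taking $t$ small therefore gives $E(\epsilon_0)\le e^{-cn}$. Finally, $|g^T(Y-m)|\le1$ by the definition of $O$.

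*Step* 3: *comparison of entropies.* Put $\Psi(t)=\log(1+\tau^2n/t)$ for $t\ge c_1n$, and extend $\Psi$ to smaller $t$ by its tangent line. Then

$$
|\Psi'|\le C\tau^2/n,\qquad|\Psi''|\le C\tau^2/n^2.
$$

Let $e_0=\frac12\log(2\pi e\tau^2n/\delta_j^2)$. Negligible events contribute $o(n^{-1})$ to the bounds below, since the entropies in (S3) lie between $0$ and $n\log2$, and $e_0$ and $\Psi$ are $O(n)$.

If $T_j$ has variance $t$, its best linear predictor from $U_j$ has mean squared error $\tau^2nt/(t+\tau^2n)$, which is concave in $t$. The variance of $T_j$ given $(\zeta,\mathcal H)$ averages over $\zeta$ to $v_0+v_1$. Add to $T_j$ an independent uniform variable on $(-\delta_j/2,\delta_j/2)$, and use the fact that the normal distribution maximises entropy for a given variance. With Jensen's inequality, this yields

$$
\mathrm{Ent}(T_j\mid U_j,\zeta,\mathcal H)\le e_0-\tfrac12E\Psi(v_0+v_1)+C/(\tau^2n).
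$$

For the other term in (S3), use the identity

$$
\mathrm{Ent}(T_j\mid U_j,\zeta,\mathcal K)=\mathrm{Ent}(T_j\mid\zeta,\mathcal K)+\tfrac12\log(2\pi e\tau^2n)-\mathrm{Ent}(U_j\mid\zeta,\mathcal K).
$$

The last entropy is at most $\frac12E\log\{2\pi e(v+1+\tau^2n)\}$. Bound the first by Proposition 1, applied conditionally on $\mathcal K$. By (S4) and Step 2,

$$
\mathrm{Ent}(T_j\mid U_j,\zeta,\mathcal K)\ge e_0-\tfrac12E\Psi(v)-C/n.
$$

Hence $\Pi_j\le\frac12E\{\Psi(v)-\Psi(v_0+v_1)\}+C/(\tau^2n)$.

Since $E(m\mid\mathcal H)=m^0$, we have

$$
|E(v-v_0\mid\mathcal H)|\le CE(\|m-m^0\|^2\mid\mathcal H),\qquad(v-v_0)^2\le Cn\|m-m^0\|^2.
$$

Expanding $\Psi$ about $v_0$ and using (S4) gives

$$
\Pi_j\le C\tau^2\left(\kappa_j^2+\frac{\log n}{n}\right)+\frac{C}{\tau^2n}.
$$

Sum over $j$, and recall that $\sum_j\kappa_j^2\le C$ and $p\le2n/\log n$. $\square$

**LEMMA S5.** *For fixed $t$ and $\tau$,*

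$$
E\left|E(e^{\mathrm itV^*}\mid\mathcal W,U)-e^{-t^2I^*/2}\right|\to0.
$$

*Proof.* Let $g=g(\mathcal W,U)$ be complex-valued with $|g|\le1$, and put $\chi(t)=E(e^{\mathrm itV^*}g\mid\mathcal W)$. We show that

$$
E|\chi'(t)+tI^*\chi(t)|\to0, \tag{S5}
$$

uniformly in $g$ and in bounded $t$. Integrating (S5) gives $E|\chi(t)-e^{-t^2I^*/2}\chi(0)|\to0$, and maximising over $g$ then proves the lemma.

Write

$$
\xi_i=Y_i-q_i,\quad w_i=q_i(1-q_i),\quad w_+=\sum_iw_i,\quad\alpha_i=Y_i(1-q_i),\quad\beta_i=(1-Y_i)q_i.
$$

Both $\alpha_i$ and $\beta_i$ have mean $w_i$ given $\mathcal W$. We may restrict to the $\mathcal W$-measurable event on which $w_+\ge cn$ and $\|\bar Z\|\le Cn^{1/2}$, whose complement is negligible. Orders of magnitude of random sums below refer to their expected absolute values.

For $i\notin A$ we have $E(w_i\mid x_i,z_i)=(1-K^{-1})W_i$, while $w_i=0$ for $i\in A$. By the definition of $u_i$, the variables $u_iw_i$, $u_i\alpha_i$ and $u_i\alpha_i\bar z_i$ are therefore centred. They are independent across $i$ given $A$, so

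$$
E\Big(\sum_iu_iw_i\Big)^2+E\Big(\sum_iu_i\alpha_i\Big)^2\le Cn,\qquad E\Big\|\sum_iu_i\alpha_i\bar z_i\Big\|^2\le Cnp. \tag{S6}
$$

Direct expansion gives

$$
D_{ik}=\alpha_i\beta_k-\beta_i\alpha_k=w_k\xi_i-w_i\xi_k+(q_i-q_k)\xi_i\xi_k.
$$

Together with (S6), this shows that $V^*=(n^{1/2}w_+)^{-1}\sum_{i,k}u_iD_{ik}+O(n^{-1/2})$.

Let $Y^{ik}$ be $Y$ with entries $i$ and $k$ interchanged, an operation that preserves $T_0$. Checking the two cases with $Y_i\ne Y_k$ shows that, for any function $\phi$,

$$
E\{D_{ik}\phi(Y)\mid\mathcal W\}=E[\alpha_i\beta_k\{\phi(Y)-\phi(Y^{ik})\}\mid\mathcal W].
$$

Apply this to $\phi(y)=e^{\mathrm itV^*(y)}F(y)$, where $F(y)$ is the average of $g$ over the Gaussian noise when $Y=y$. Put

$$
d_{ik}=\frac{z_k-z_i}{\tau n^{1/2}},\qquad d_*^2=\frac{4B^2p}{\tau^2n}=o(1),
$$

so that $\|d_{ik}\|\le d_*$. When $\alpha_i\beta_k\ne0$, the interchange shifts $V^*$ by $n^{-1/2}(u_k-u_i)$, and $|F(Y)-F(Y^{ik})|\le d_*$. Moreover, by (S6) and the law of large numbers,

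$$
(nw_+)^{-1}\sum_{i,k}u_i(u_i-u_k)\alpha_i\beta_k=I^*+o(1).
$$

Expanding the exponential therefore gives

$$
\chi'(t)+tI^*\chi(t)=\mathrm iE(e^{\mathrm itV^*}\Pi\mid\mathcal W)+o(1),\qquad
\Pi=\frac1{n^{1/2}w_+}\sum_{i,k}u_i\alpha_i\beta_k\{F(Y)-F(Y^{ik})\}.
$$

It remains to show that $E|\Pi|\to0$. Shifting the noise vector $N$ by $d_{ik}$ multiplies its density by

$$
\exp(d_{ik}^TN-\|d_{ik}\|^2/2)=1+d_{ik}^TN+R_{ik},
$$

where

$$
E_N(R_{ik}R_{i'k'})=\sum_{l\ge2}(d_{ik}^Td_{i'k'})^l/l!.
$$

As $|g|\le1$, it follows that

$$
|\Pi|\le Cn^{-3/2}\left[\Big\|\sum_{i,k}u_i\alpha_i\beta_kd_{ik}\Big\|+\Big\{E_N\Big(\sum_{i,k}u_i\alpha_i\beta_kR_{ik}\Big)^2\Big\}^{1/2}\right].
$$

The first norm is at most

$$
\frac1{\tau n^{1/2}}\left(\Big|\sum_iu_i\alpha_i\Big|\,\|\bar Z^T\beta\|+n\Big\|\sum_iu_i\alpha_i\bar z_i\Big\|\right).
$$

Since $\|\bar Z^T\beta\|\le Cn$, (S6) shows that its contribution to $E|\Pi|$ is $O\{\tau^{-1}(p/n)^{1/2}\}=o(1)$.

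For the second term, divide the pairs $(i,k)$ into $n$ classes according to $k-i$ modulo $n$. Within a class, the Gram matrix of the vectors $d_{ik}$ has norm at most $C/\tau^2$ and diagonal entries at most $d_*^2$. By Schur's inequality for entrywise products of positive semidefinite matrices, its $l$th entrywise power has norm at most $C\tau^{-2}d_*^{2l-2}$.

Each class thus contributes at most $C\tau^{-1}d_*\|u\|$ to the $L^2$ norm. By the triangle inequality, the total contribution to $E|\Pi|$ is $O(\tau^{-1}d_*)=o(1)$. This proves (S5). $\square$
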